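# One Potential or Many? Uniqueness and Convergence for Conjugate Moment Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Vesseron, Béthune and Cuturi write a distribution as $\rho=\nabla w^*\sharp e^{-w}$, so that one convex function $w$ supplies both the noise and the generator. They prove existence for compactly supported densities. They leave open whether $w$ is unique, even for Gaussians, and whether their fixed-point iteration converges. We address both questions on $\mathbb R^d$, for locally Lipschitz densities bounded above and below by multiples of Gaussian densities. This class contains all finite mixtures of non-degenerate Gaussians. In every dimension, once such a distribution is shrunk by a small enough factor, its potential exists and is unique, and the exact iteration converges to it geometrically. At every scale, there is at most one potential on the line, and the only potential of a non-degenerate Gaussian is the quadratic one. Two counterexamples delimit these results. For $d\ge2$, strongly log-concave densities with condition number arbitrarily close to 1 can have arbitrarily many potentials at large scale. The density proportional to $e^{-\cosh x}$, whose tails are lighter than Gaussian, has a continuum of potentials at every scale.

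## 1 Introduction

Most generative models fix a noise distribution and then learn a map from noise to data. Vesseron, Béthune and Cuturi (2025) proposed to derive both from one convex potential $w$. Noise is drawn from the log-concave measure $\mathfrak P_w\propto e^{-w}$ and is then moved by the gradient of the Legendre transform $w^*$. Each stage is a convex problem.

**A factorization without a variational principle.** The construction is modeled on moment measures, $\rho=\nabla u\sharp\mathfrak P_u$. For these, existence and uniqueness come from convex variational problems (Cordero-Erausquin and Klartag, 2015; Santambrogio, 2016). Quantitative stability is also known (Machado and Ramos, 2025; Bonnet and Rubinstein, 2026). No such principle is known for the conjugate factorization. Vesseron et al. obtain $w$ from Schauder's theorem, which gives neither uniqueness nor convergence of an iteration. For Gaussian data they find a quadratic potential and note that there may be others.

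**Where the difficulty lies.** The potential solves a Monge–Ampère equation containing the term $w(\nabla w(x))$. Its curvature at $x$ is therefore tied to its value at another point. When $\nabla w$ expands distances, the potential in the bulk of the data depends on the potential further out, and so on to infinity. A uniqueness proof must control this whole chain, with no condition at infinity given in advance.

**Contributions.** Write $\mathcal G$ for the locally Lipschitz densities with two-sided Gaussian bounds.

- In §3.1 we show that every $\rho\in\mathcal G$, multimodal or not, has exactly one potential after sufficient shrinking. The iteration of Vesseron et al., with exact transport steps and their initialization, then converges geometrically. The shrinking factor depends on $\rho$ and is not explicit.
- In §3.2 we show that on the line every $\rho\in\mathcal G$ has at most one potential, without shrinking.
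- In §3.3 we bound the Hessian of *every* potential of a smooth, strongly log-concave and log-smooth density. The bounds are dimension-free, and they force every potential of a Gaussian to be quadratic.
- In §3.4 we show that neither the shrinking nor the tail hypothesis can be dropped in general.

## 2 Background

**Optimal transport.** For probability densities $\rho,\mu$ with $\rho>0$ on $\mathbb R^d$, let $\mathfrak B(\rho,\mu)$ be the unique convex $\phi$ with $\phi(0)=0$ and $\nabla\phi\sharp\rho=\mu$ (Brenier, 1991; McCann, 1995). Let $\rho=e^{-V}$ and $\mu=e^{-W}$, with $V,W$ locally Lipschitz on $\mathbb R^d$. We use three known facts.

**(R1)** The map $\nabla\phi$ is a $C^1$ diffeomorphism of $\mathbb R^d$, and
$$\log\det D^2\phi=W(\nabla\phi)-V.\tag{1}$$
If $V,W\in C^{j,\gamma}_{\rm loc}$ with $j\ge0$ and $0<\gamma<1$, then $\phi\in C^{j+2,\gamma}_{\rm loc}$ (Caffarelli, 1990, 1992; Cordero-Erausquin and Figalli, 2019).

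**(R2)** Fix $\rho$. On finite convex $W$ with $\int e^{-W}<\infty$, the map $W\mapsto\mathfrak B(\rho,\mathfrak P_W)$ is continuous from locally uniform convergence to $C^2_{\rm loc}$. Over a compact family of such $W$, both $\|\phi\|_{C^{2,1/2}}$ and $\|(D^2\phi)^{-1}\|$ are uniformly bounded on each ball. This combines the stability of Brenier potentials with Caffarelli's interior estimates, which apply uniformly because every limit potential is strictly convex.

**(R3)** If $P,Q\succ0$ commute, $D^2V\preceq P$ and $D^2W\succeq Q$, then $D^2\phi\preceq P^{1/2}Q^{-1/2}$ (Caffarelli, 2000; Valdimarsson, 2007; Chewi and Pooladian, 2023).

**Conjugate moment measures.** A *potential* of $\rho$ is a lower semicontinuous convex $w:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ such that $0<\int e^{-w}<\infty$, $w^*$ is finite $\mathfrak P_w$-almost everywhere, and
$$\rho=\nabla w^*\sharp\mathfrak P_w,\qquad \mathfrak P_w=\frac{e^{-w}}{\int e^{-w}}.$$
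Potentials that differ by a constant are identified. We assume no growth or regularity of $w$.

The map $\nabla w^*$ takes its values in the convex set $\{w<\infty\}$. So if $\rho$ is a positive density, every potential is finite everywhere. The potentials are then exactly the fixed points of
$$G_\rho(w)=\mathfrak B(\rho,\mathfrak P_w).$$
The iteration of Vesseron et al. is $w_0=\frac12|\cdot|^2$, $w_{n+1}=G_\rho(w_n)$.

**The class $\mathcal G$.** A function $f$ has *quadratic growth* if $c|x|^2-C\le f(x)\le C(1+|x|^2)$ for some $c,C>0$. We write $\rho\in\mathcal G$ if $\rho=e^{-V}$ with $V$ locally Lipschitz and of quadratic growth. For example, any compactly supported law convolved with a non-degenerate Gaussian is in $\mathcal G$. For $t>0$, we write $\rho_t$ for the law of $tX$ when $X\sim\rho$.

## 3 From Existence to Uniqueness

### 3.1 Uniqueness and Convergence after Shrinking

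**Theorem 1.** *Let $\rho\in\mathcal G$, in any dimension. There are $t_0>0$ and $k\in(0,1)$, depending on $\rho$, such that the following holds for $0<t\le t_0$.*

1. *The measure $\rho_t$ has exactly one potential $w$.*
2. *Let $w_0$ be convex and of quadratic growth, for instance $\frac12|\cdot|^2$, and let $w_{n+1}=G_{\rho_t}(w_n)$. With the normalization $w(0)=0$, there is $C=C(\rho,t,w_0)$ such that*
$$|w_n(x)-w(x)|\le Ck^n(1+|x|^2)\qquad\text{for all }x,n.$$

Shrinking does not make $G_{\rho_t}$ nearly constant. For a centered Gaussian with quadratic potential $w$, one has $G_{\rho_t}(\lambda w)=\lambda^{-1/2}w$ at every scale. The proof (Appendix A.2) extends this homogeneity to a strict contraction in the metric of Thompson (1963). Its main tool is a comparison principle that holds on all of $\mathbb R^d$.

### 3.2 Univariate Distributions

**Theorem 2.** *If $d=1$, every $\rho\in\mathcal G$ has at most one potential.*

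The proof (Appendix A.3) follows sign changes, in the spirit of total positivity (Karlin, 1968). Two distinct potentials would produce an infinite monotone chain of intervals on which the difference of their Gibbs distribution functions alternates in sign. Such a chain can neither accumulate nor escape to infinity.

### 3.3 Gaussians and the Cube-Root Law

**Theorem 3.** *Let $\rho=e^{-V}$, where $V$ is smooth and $\alpha\Sigma^{-1}\preceq D^2V\preceq\beta\Sigma^{-1}$ for some $\Sigma\succ0$ and $0<\alpha\le\beta$. Then $\rho$ has a potential, and every potential satisfies*
$$\Big(\frac{\alpha^2}{\beta}\Big)^{1/3}\Sigma^{-1/3}\preceq D^2w\preceq\Big(\frac{\beta^2}{\alpha}\Big)^{1/3}\Sigma^{-1/3}.$$

**Corollary 1.** *For $\Sigma\succ0$, the only potential of $\mathcal N(m,\Sigma)$ is*
$$w(x)=\tfrac12\langle\Sigma^{-1/3}(x-r),x-r\rangle,\qquad r=(I+\Sigma^{1/3})^{-1}m.$$

*Proof.* Taking $\alpha=\beta=1$ gives $D^2w=\Sigma^{-1/3}$. Comparing means in $\nabla w\sharp\rho=\mathfrak P_w$ gives $\Sigma^{-1/3}(m-r)=r$. ∎

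This potential was found by Vesseron et al., who proved uniqueness among potentials with a Gaussian Gibbs measure.

If $D^2w$ were known to be bounded above and below, Theorem 3 would follow by iterating (R3). The difficulty is that no such bound is given. In Appendix A.4 we first obtain polynomial bounds by the method of Pogorelov (1978). We then remove the growth by a localized form of Caffarelli's argument.

### 3.4 Limitations of Uniqueness

**Theorem 4.**

*(a) Let $d\ge2$, $\kappa>1$ and $N\ge1$. There is a smooth density $\rho=e^{-V}$ with $I\preceq D^2V\preceq\kappa I$ such that $\rho_t$ has at least $N$ potentials for all large $t$.*

*(b) Let $\rho\propto e^{-\cosh x}$ on $\mathbb R$. For every $t>0$, the measure $\rho_t$ has a continuum of potentials.*

In (a), the same distribution has exactly one potential at small scale, by Theorem 1. At large scale the Gibbs measure is nearly Gaussian, and the problem reduces to an equation for its precision matrix. We place the origin far in the tail of $\rho$, where this equation only depends on $V$ near one curve. Different matrices select different curves, and we adjust $V$ separately near each (Appendix A.5).

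In (b), $w'\circ w'$ must behave like an exponential. The potentials inherit the freedom familiar from functional square roots of the exponential (Appendix A.6).

Theorems 2, 3 and 4(a) settle uniqueness for the class commonly used in log-concave sampling.

**Corollary 2.** *Fix $d\ge1$ and $\kappa\ge1$. Consider the smooth densities $e^{-V}$ on $\mathbb R^d$ with $\sigma I\preceq D^2V\preceq\kappa\sigma I$ for some $\sigma>0$. All of them have a unique potential if and only if $d=1$ or $\kappa=1$.*

## 4 The Fixed-Point Iteration in Practice

Theorem 1 gives a procedure for $\rho\in\mathcal G$: multiply the data by a small $t$, run the iteration, and divide generated samples by $t$. Without such a rescaling, the iteration can fail even when the potential is unique.

**Proposition 1.** *For $\rho=\mathcal N(m,\sigma^2)$ on $\mathbb R$, with $m>0$ and $\sigma>1$, the iteration started at $\frac12|\cdot|^2$ diverges.*

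*Proof.* We have $\mathfrak P_{w_n}=\mathcal N(r_n,v_n)$, where $(r_0,v_0)=(0,1)$, $v_{n+1}=\sigma/\sqrt{v_n}$ and $r_{n+1}=m-v_{n+1}r_n$. For $n\ge1$, $v_n\in[\sqrt\sigma,\sigma]$. So $r_n\le0$ implies $r_{n+2}\le m(1-\sqrt\sigma)+\sigma r_n$. Hence $r_{2n}\to-\infty$. ∎

## 5 Conclusion

For densities in $\mathcal G$, the conjugate moment factorization has a unique solution and a convergent iteration after a change of units. Uniqueness needs no change of units on the line or for Gaussians, but it does in general.

Our convergence theorem concerns exact transport steps, and does not cover neural training with one gradient step per iteration. We do not quantify $t_0$. The examples in Theorem 4(a) are not centered, and we do not know whether centering restores uniqueness in that class.

## A Appendix

Positive constants $c,C$ may change from line to line.

### A.1 Growth and Scaling

We use three elementary facts. In the first two, $\phi$ is convex and $C^1$.

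**(F1)** Suppose $\nabla\phi\sharp\rho=\mu$, $y=\nabla\phi(x)$ and $r>0$. Then some ball $B\subset B(x,3r)$ of radius $r$ satisfies $\rho(B)\le\mu(\{|y'|\ge|y|/3\})$.

For $y\ne0$, take $B=B(x+2ry/|y|,r)$. For $x'\in B$, monotonicity gives $3r|\nabla\phi(x')|\ge\langle y,x'-x\rangle\ge r|y|$. This type of argument appears in Colombo and Fathi (2021).

**(F2)** $\phi(x)\ge\inf\phi+\frac{|x|}2\inf_{|x'|\ge|x|/2}|\nabla\phi(x')|$.

To see this, minimize $\phi$ over the closed ball $\bar B(x,|x|/2)$. At a minimizer $x'$, either $\nabla\phi(x')=0$, or $x'$ is on the boundary and $\nabla\phi(x')$ points toward $x$. Then use convexity at $x'$.

**(F3)** Let $W$ be convex with $\Lambda^{-1}|y|^2-E\le W\le\Lambda|y|^2+E$. There are $p>1$ and $R$, depending only on $\Lambda,E$, such that every subgradient satisfies
$$\langle y,\nabla W(y)\rangle\ge p\,(W(y)+2)>0\qquad(|y|\ge R).$$
Consequently $W(\tau y)+2\ge\tau^p(W(y)+2)$ for $\tau\ge1$ and $|y|\ge R$.

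Indeed, put $\bar W=W+2$ and $\eta=1/(4\Lambda^2)$. For large $|y|$ we have $\bar W(\eta y)\le\frac\eta2\bar W(y)$. Convexity then gives $(1-\eta)\langle y,\nabla W(y)\rangle\ge(1-\frac\eta2)\bar W(y)$.

**Lemma 1.** *Every potential $w$ of $\rho\in\mathcal G$ has quadratic growth, and $c|x|\le|\nabla w(x)|\le C|x|$ for large $|x|$.*

*Proof.* Constants may depend on $w$. Normalize $\min w=0$, and fix $r_0\ge1$ such that $w\ge1$ on $\{|x|\ge r_0\}$. Since $e^{-w/2}$ is integrable,
$$\mathfrak P_w(|y'|\ge R)\le C\exp\Big(-\tfrac12\min_{|y'|\ge R}w\Big).$$
Apply (F1) with $r=1$ to $w$ and to $w^*$. For $y=\nabla w(x)$ we obtain
$$\min_{|y'|\ge|y|/3}w(y')\le C(1+|x|^2),\qquad |x|^2\le C\Big(1+\max_{|y'|\le|y|+3}w(y')\Big).\tag{2}$$

For $a\in[1,3]$ and $k\ge0$, let $\mathsf{Low}(a,k)$ mean that $w(x)\ge e^{-k}|x|^a$ for $|x|\ge r_0$. Let $\mathsf{Up}(a,k)$ mean that $w(x)\le e^k|x|^a$ there. The constants below do not depend on $a,k$.

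Under $\mathsf{Low}(a,k)$, the first inequality of (2) gives $|\nabla w(x)|\le Ce^{k/a}(1+|x|)^{2/a}$. Integration gives $\mathsf{Up}(1+2/a,\,k/a+C)$.

Under $\mathsf{Up}(a,k)$, use the second inequality and the fact that $|\nabla w|\ge c$ on $\{|x|\ge r_0\}$. This gives $|\nabla w(x)|\ge ce^{-k/a}|x|^{2/a}$ on that set. Using (F2) for $|x|\ge2r_0$, and $w\ge1$ for $r_0\le|x|\le2r_0$, we get $\mathsf{Low}(1+2/a,\,k/a+C)$.

Integrability of $e^{-w}$ gives $\mathsf{Low}(1,k_0)$ for some $k_0$. Alternate the two implications. The exponents $1,3,\frac53,\frac{11}5,\dots$ tend to $2$, and all but the first are at least $5/3$. The constants $k$ therefore stay bounded. In the limit, both bounds hold with $a=2$, and so do the two gradient estimates. ∎

**Scaling.** Put $s=t^{-2/3}$ and $w(x)=s^{-2}\phi(x/t)$. Then $\nabla w(tx)=t^{1/3}\nabla\phi(x)$ and $w(t^{1/3}y)=\phi^s(y)$, where
$$\phi^s(y)=s^{-2}\phi(sy).$$
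This change of variables conjugates $G_{\rho_t}$ to
$$F_s(\phi)=\mathfrak B(\rho,\mathfrak P_{\phi^s}).$$
Small $t$ corresponds to large $s$.

### A.2 Proof of Theorem 1

In this section constants depend only on $\rho$. For $\Lambda\ge1$ and $E\ge0$, let $\mathcal K(\Lambda,E)$ be the set of convex $\phi$ with $\phi(0)=0$ and
$$\Lambda^{-1}|x|^2-E\le\phi(x)\le\Lambda|x|^2+E.$$
It is convex and compact for locally uniform convergence. If $\phi\in\mathcal K(\Lambda,E)$, then $\phi^s\in\mathcal K(\Lambda,E/s^2)$.

**Lemma 2.** *There is $C_0\ge1$ such that $W\in\mathcal K(\Lambda,E)$ implies*
$$\mathfrak B(\rho,\mathfrak P_W)\in\mathcal K\big(C_0\sqrt\Lambda,\ C_0\sqrt\Lambda\,(1+E+\log\Lambda)\big).$$

*Proof.* Let $\phi=\mathfrak B(\rho,\mathfrak P_W)$, $y=\nabla\phi(x)$ and $\ell^2=1+E+\log\Lambda$. We have $|\log\int e^{-W}|\le C\ell^2$ and $\mathfrak P_W(|y'|\ge R)\le e^{C\ell^2-R^2/(2\Lambda)}$. Apply (F1) to $\phi$ with $r=1$, and to $\phi^*$ with $r=\Lambda^{-1/2}$. This gives
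$$|y|\le C\sqrt\Lambda\,(|x|+\ell),\qquad |x|\le C(\sqrt\Lambda\,|y|+\ell).$$
The first bound gives $|\phi(x)|\le C\sqrt\Lambda(|x|^2+\ell^2)$. The second places the minimizer of $\phi$ in $B_{C\ell}$, so $\min\phi\ge-C\sqrt\Lambda\ell^2$. With (F2), it also gives $\phi(x)\ge\min\phi+c|x|^2/\sqrt\Lambda$ for $|x|\ge C\ell$. ∎

Set
$$\Lambda_0=4C_0^2,\qquad E_0=2C_0^2(2+\log\Lambda_0),\qquad \mathcal K=\mathcal K(\Lambda_0,E_0),\qquad\mathcal W=\mathcal K(\Lambda_0,1).$$
By Lemma 2, $\mathfrak B(\rho,\mathfrak P_W)\in\mathcal K$ for $W\in\mathcal W$. Assume $s^2\ge2E_0$. Then $\phi^s\in\mathcal W$ for $\phi\in\mathcal K$, so $F_s(\mathcal K)\subset\mathcal K$.

Moreover, every orbit that starts from a function of quadratic growth enters $\mathcal K$. Indeed, the recursion $\Lambda\mapsto C_0\sqrt\Lambda$ eventually gives $\Lambda\le\Lambda_0$. From then on, $E$ can be updated by
$$E\mapsto E_0-2C_0^2+2C_0^2E/s^2,$$
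which is a contraction with fixed point below $E_0$. By Lemma 1, every fixed point of $F_s$ therefore lies in $\mathcal K$.

The next lemma is a whole-space form of Alexandrov's comparison principle.

**Lemma 3.** *Let $\phi_1,\phi_2$ be convex, and let $\nabla\phi_i$ be a homeomorphism of $\mathbb R^d$ that pushes $\rho$ to a continuous density $\mu_i$. Suppose $\mu_2<\mu_1$ outside a closed ball $B$. Then $\phi_2-\phi_1$ attains its supremum at a point where $\nabla\phi_1\in B$.*

*Proof.* Put $f=\phi_2-\phi_1$ and $g=\phi_1^*-\phi_2^*$. The Fenchel–Young inequality gives
$$g(\nabla\phi_1(x))\le f(x)\le g(\nabla\phi_2(x)).$$
Let $h=\max_Bg$. Then $\mu_1(g>h)\le\rho(f>h)\le\mu_2(g>h)$. The set $\{g>h\}$ is open and disjoint from $B$, so it must be empty. Hence $f\le h$, with equality at any $x$ for which $\nabla\phi_1(x)$ maximizes $g$ on $B$. ∎

For functions with values above $-K$, define Thompson's distance
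$$d_K(\phi_1,\phi_2)=\sup_x\Big|\log\frac{\phi_1(x)+K}{\phi_2(x)+K}\Big|.$$
It is non-increasing in $K$.

**Lemma 4.** *There are $k<1$ and $K\ge E_0+1$ such that, for $W_1,W_2\in\mathcal W$ and $\phi_i=\mathfrak B(\rho,\mathfrak P_{W_i})$,*
$$d_K(\phi_1,\phi_2)\le k\,d_2(W_1,W_2).$$

*Proof.* Let $\delta=d_2(W_1,W_2)$. It is bounded on $\mathcal W$, and we may assume $\delta>0$. We have $|W_1-W_2|\le C\delta(1+|y|^2)$. Put $Z_i=\int e^{-W_i}$. Differentiating along the segment from $W_1$ to $W_2$ gives $|\log(Z_1/Z_2)|\le C\delta$.

Take $p>1$ from (F3), fix $k\in(1/p,1)$, and set $\tau=e^{k\delta}$.

*Comparison at infinity.* The gradient of $\tau\phi_1$ pushes $\rho$ to $\tilde\mu(y)=\tau^{-d}\mathfrak P_{W_1}(y/\tau)$. For $|y|\ge C$, (F3) gives
$$\log\frac{\tilde\mu(\tau y)}{\mathfrak P_{W_2}(\tau y)}\ge W_2(\tau y)-W_1(y)-C\delta\ge\big(e^{(pk-1)\delta}-1\big)(W_1(y)+2)-C\delta.$$
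This is positive outside a ball whose radius does not depend on $\delta$. By Lemma 3, $\phi_2-\tau\phi_1$ attains its supremum at a point where $|\nabla\phi_1|\le C$. Since $\phi_1\in\mathcal K$, this point lies in a fixed closed ball $B_R$. The same holds with the indices exchanged. Thus $f=\phi_2-\phi_1$ satisfies, everywhere,
$$\min_{B_R}f-(\tau-1)(\phi_2+E_0)\le f\le\max_{B_R}f+(\tau-1)(\phi_1+E_0).\tag{3}$$
In particular, $\operatorname{osc}_{B_{2R}}f\le\operatorname{osc}_{B_R}f+C\delta$.

*Interior estimate.* Subtract the two equations (1). The term $V$ cancels, and on $B_{2R}$ we get
$$|\operatorname{tr}(\bar aD^2f)|\le C|\nabla f|+C\delta,\qquad \bar a=\int_0^1(D^2\phi_1+uD^2f)^{-1}\,du.$$
By (R2), $\bar a$ is uniformly elliptic there. Apply the Krylov–Safonov weak Harnack inequality (Gilbarg and Trudinger, 2001, Theorem 9.22) to $\max_{B_{2R}}f-f$ and to $f-\min_{B_{2R}}f$. It yields
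$$\operatorname{osc}_{B_R}f\le(1-c)\operatorname{osc}_{B_{2R}}f+C\delta.$$

Together, the two oscillation bounds give $\operatorname{osc}_{B_R}f\le C\delta$. Since $f(0)=0$, (3) now gives $\phi_2\le\tau\phi_1+C_1\delta$. Choose $K\ge\max(E_0+1,C_1/k)$. Then $(\tau-1)K\ge C_1\delta$, so $\phi_2+K\le\tau(\phi_1+K)$. Exchanging the indices finishes the proof. ∎

Now assume also $2s^2\ge K$. For $\phi_1,\phi_2\in\mathcal K$,
$$d_K(F_s\phi_1,F_s\phi_2)\le k\,d_2(\phi_1^s,\phi_2^s)=k\,d_{2s^2}(\phi_1,\phi_2)\le k\,d_K(\phi_1,\phi_2).$$
On $\mathcal K$, the metric $d_K$ is equivalent to $\sup_x|\phi_1-\phi_2|/(1+|x|^2)$, so it is complete. Banach's theorem gives a unique fixed point in $\mathcal K$ and geometric convergence to it. All fixed points lie in $\mathcal K$, and all the orbits considered enter $\mathcal K$. This proves Theorem 1. ∎

### A.3 Proof of Theorem 2

Let $w_1,w_2$ be potentials, normalized by $\int e^{-w_i}=1$. Put $T_i=w_i'$, $S=T_1\circ T_2^{-1}$ and $\sigma=S-\mathrm{id}$. The increasing diffeomorphism $S$ pushes $e^{-w_2}$ to $e^{-w_1}$. Hence
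$$\log S'=w_1(S)-w_2,\qquad T_1-T_2=\sigma\circ T_2.\tag{4}$$
We must show that $\sigma=0$. Call a connected component of $\{\sigma\ne0\}$ a *lobe*, and give it the sign of $\sigma$. The map $S$ preserves each lobe. Exchanging the indices replaces $S$ by $S^{-1}$, which has the same lobes with opposite signs.

**Step 1: every lobe $J$ contains a point $z$ such that $T_2(z)$ lies in a lobe of the opposite sign.**

Suppose $J$ is positive. The function $y\mapsto\int_{-\infty}^y(e^{-w_2}-e^{-w_1})$ is positive on $J$ and tends to zero at both ends, finite or not. Its derivative has the sign of $w_1-w_2$. So $w_1-w_2$ is positive at some point of $J$ and negative at a later one. Between them there is $z$ with $T_1(z)<T_2(z)$, that is, $\sigma(T_2z)<0$. Negative lobes are treated in the same way.

**Step 2: far from the origin, $z$ can be chosen so that the amplitude grows.**

By Lemma 1 and (F3), there are $p>1$ and $R>0$ such that, for $y\ge R$ and $i=1,2$,
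$$w_i(y)\ge0,\qquad yT_i(y)-1\ge p\,w_i(y).$$
For a bounded lobe $J\subset[R,\infty)$, define its amplitude
$$a(J)=\sup_{y\in J}\max\Big(\frac{S(y)}y,\frac y{S(y)}\Big)-1.$$
By Lemma 1, these amplitudes are uniformly bounded.

Suppose $J$ is positive, with left endpoint $y_-$. Let $y\in J$ maximize $S(y)/y$, with value $\lambda=1+a(J)$. Then $S(y)=\lambda y$ and $S'(y)=\lambda$. Also $S'(y_-)\ge1$, so $w_1(y_-)\ge w_2(y_-)$ by (4). By convexity and (4),
$$(\lambda-1)\,yT_1(y)\le w_1(\lambda y)-w_1(y)=\log\lambda+w_2(y)-w_1(y)\le\lambda-1+\int_{y_-}^y(T_2-T_1).$$
Therefore
$$\int_{y_-}^y(T_2-T_1)\ge p\,a(J)\,w_1(y)\ge p\,a(J)\int_{y_-}^yT_1.$$
So some $z\in J$ satisfies $T_2(z)/T_1(z)-1\ge p\,a(J)$. The points $T_2(z)$ and $T_1(z)=S(T_2z)$ lie in the same negative lobe $J'$. If $J'$ is also bounded and contained in $[R,\infty)$, then
$$a(J')\ge p\,a(J).\tag{5}$$
Exchanging the indices handles negative lobes. Reflection handles bounded lobes far to the left.

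**Step 3: the chain of lobes.**

In each lobe choose a point as in Step 1, using Step 2 whenever it applies. If a lobe $J_0$ exists, we obtain lobes $J_n$ of alternating signs and points $z_n\in J_n$ with $T_2(z_n)\in J_{n+1}$.

Since $T_2$ is increasing and consecutive lobes are distinct, the sequence $(J_n)$ is strictly monotone. By reflection we may assume it moves to the right. Then $J_n$ is bounded for $n\ge1$.

If $z_n\to\infty$, (5) makes the amplitudes unbounded, which is a contradiction.

Otherwise $z_n\uparrow q<\infty$. Then $T_2(q)=q$. Zeros of $\sigma$ accumulate at $q$, so $\sigma(q)=\sigma'(q)=0$. Moreover $T_2$ maps $I_n=[z_n,q]$ into itself. Differentiating (4) gives
$$\sigma''=S'\big(T_1(S)\,\sigma'+T_1(S)-T_1+\sigma\circ T_2\big).$$
Thus, for large $n$,
$$\sup_{I_n}|\sigma''|\le C\Big(\sup_{I_n}|\sigma|+\sup_{I_n}|\sigma'|\Big)\le C|I_n|\sup_{I_n}|\sigma''|.$$
Once $C|I_n|<1$, this forces $\sigma=0$ on $I_n$, contradicting $\sigma(z_n)\ne0$. So there are no lobes, and $T_1=T_2$. ∎

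### A.4 Proof of Theorem 3

Put $A=\Sigma^{-1/3}$, $a=(\alpha^2/\beta)^{1/3}$ and $b=(\beta^2/\alpha)^{1/3}$. Then $ab^2=\beta$ and $a^2b=\alpha$.

**Existence.** We define a recentered map for all $s>0$, since it is needed again in A.5. Fix $\Lambda\ge1$. Let $\mathcal H$ be the set of $\phi$ with
$$\phi(0)=0,\qquad\int\nabla\phi\,d\rho=0,\qquad\Lambda^{-1}aA\preceq D^2\phi\preceq\Lambda bA\ \text{ as distributions}.$$
It is nonempty, convex and compact for locally uniform convergence.

Write $\phi_\xi=\phi+\langle\xi,\cdot\rangle$. There is a unique $\xi=\xi(\phi)$ for which $\mathfrak P_{(\phi_\xi)^s}$ has mean $\xi$. It is the minimizer of the strongly convex function
$$\xi\mapsto\tfrac12|\xi|^2+s\log\int e^{-\phi^s(y)-\langle\xi,y\rangle/s}\,dy,$$
and it depends continuously on $\phi$. Define
$$\tilde F_s(\phi)=F_s(\phi_\xi)-\langle\xi,\cdot\rangle.\tag{6}$$
This is the Brenier potential from $\rho$ to the centered translate of $\mathfrak P_{(\phi_\xi)^s}$.

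Applying (R3) to this transport map and to its inverse shows that $\tilde F_s(\mathcal H)\subset\mathcal H$. The map is continuous by (R2). The Schauder–Tychonoff theorem gives a fixed point $\phi$, and then $\phi_\xi$ is a fixed point of $F_s$. Taking $s=1$ gives a potential of $\rho$.

**A differential inequality.** Consider a smooth solution $\phi$ of (1), and write $H=D^2\phi$ and $y=\nabla\phi$. Fix a unit vector $e$, and use subscripts for derivatives along $e$. Set
$$Lf=\operatorname{tr}(H^{-1}D^2f)-\langle\nabla W(y),\nabla f\rangle,$$
$$Q(f)=\langle H^{-1}\nabla f,\nabla f\rangle,\qquad Q_\perp(f)=Q(f)-\frac{f_e^2}{\phi_{ee}}.$$
The form $Q_\perp$ is positive semidefinite in $\nabla f$, and $\nabla\phi_e=He$ lies in its kernel. Direct computation and differentiation of (1) give
$$L\phi=d-\langle y,\nabla W(y)\rangle,\qquad L\phi_e=-V_e,$$
$$L\phi_{ee}=\operatorname{tr}\big((H^{-1}H_e)^2\big)+\langle D^2W(y)He,He\rangle-V_{ee}.$$
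For a symmetric matrix $P$ and a unit vector $v$, we have $\operatorname{tr}P^2\ge2|Pv|^2-\langle Pv,v\rangle^2$. Take $P=H^{-1/2}H_eH^{-1/2}$ and $v=H^{1/2}e/\sqrt{\phi_{ee}}$. This gives the classical inequality
$$L\log\phi_{ee}\ge Q_\perp(\log\phi_{ee})+\frac{\langle D^2W(y)He,He\rangle-V_{ee}}{\phi_{ee}}.\tag{7}$$

**Lemma 5.** *Let $\phi$ be a smooth Brenier potential of quadratic growth, solving (1). If $W$ is convex and $\nabla V,D^2V$ grow at most polynomially, then $D^2\phi$ grows at most polynomially.*

*Proof.* On the bounded set $\{\phi<h\}$, put $\zeta=h-\phi$ and $\varepsilon=1/\sup(1+|\nabla\phi|^2)$. The function
$$\log\phi_{ee}+\log\zeta+\tfrac\varepsilon2\phi_e^2$$
has an interior maximum. Its gradient vanishes there, so $Q_\perp(\log\phi_{ee})=Q_\perp(\log\zeta)$. We also have
$$L\log\zeta=-\frac{L\phi}\zeta-Q_\perp(\log\zeta)-\frac{\phi_e^2}{\zeta^2\phi_{ee}},\qquad L\big(\tfrac12\phi_e^2\big)=\phi_{ee}-\phi_eV_e.$$
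Combine these with (7) and $D^2W\succeq0$. At the maximum point, $X=\zeta\phi_{ee}$ satisfies
$$\varepsilon X^2\le\big(\varepsilon\zeta|\phi_eV_e|+L\phi\big)X+\zeta^2V_{ee}+\phi_e^2.$$
By convexity, $L\phi\le d+W(0)-\min W$. The other coefficients and $1/\varepsilon$ are polynomially bounded in $1+|h|$, hence so is $X$. Since $0\le\varepsilon\phi_e^2\le1$, we have $\zeta\phi_{ee}\le2X$ throughout $\{\phi<h\}$. For a given $x$, take $h=\phi(x)+1$. ∎

**The Hessian bounds.** Let $w$ be any potential of $\rho$. Constants may now depend on $w$. Iterating (R1) shows that $w$ is smooth. By Lemma 1, $w$ and $w^*$ have quadratic growth.

Apply Lemma 5 first to $w$, and then to $w^*$ with source and target exchanged. Both $D^2w$ and its inverse grow at most polynomially.

Let $\omega(x)$ be the least number $u\ge0$ such that $\exp(-u)\,aA\preceq D^2w(x)\preceq\exp(u)\,bA$. We must show that $\omega=0$. We know that $\omega(x)\le C\log(2+|x|)$. Hence
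$$M(\lambda):=\sup_x\big(\omega(x)-\lambda|x|^2\big)\quad\text{satisfies}\quad0\le M(\lambda)\le C(1+|\log\lambda|).\tag{8}$$

For $\lambda>0$, maximize over $x$ and unit $e$ the function
$$\log\frac{w_{ee}(x)}{b\langle Ae,e\rangle}-\lambda w(x).$$
At a maximum, $D^2w(x)e=\tau bAe$ for some $\tau>0$. Put $y=\nabla w(x)$. Inequality (7) and $ab^2=\beta$ give
$$\beta\langle A^3e,e\rangle\big(\tau^2\exp(-\omega(y))-1\big)\le\lambda\,w_{ee}Lw\le C\lambda.$$
The last bound holds because $Lw=d-\langle y,\nabla w(y)\rangle\le0$ outside a compact set. Thus $\log\tau\le\frac12\omega(y)+C\lambda$. Since $w(x)\ge c|y|^2-C$, the maximum value is at most $\frac12M(c\lambda)+C\lambda$.

Next, maximize over $y$ and unit $e$ the function
$$\log\frac{a\,w^*_{ee}(y)}{\langle A^{-1}e,e\rangle}-\lambda w^*(y).$$
At a maximum, $D^2w^*(y)e=\tau a^{-1}A^{-1}e$. Inequality (7) for $w^*$ and $a^2b=\alpha$ give
$$b\langle Ae,e\rangle\big(\tau^2-\exp\omega(y)\big)\le C\lambda.$$
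Here we used that $d-\langle x,\nabla V(x)\rangle\le0$ outside a compact set. Again $\log\tau\le\frac12\omega(y)+C\lambda$, and the maximum value is at most $\frac12M(c\lambda)+C\lambda$.

Both $w(x)$ and $w^*(\nabla w(x))$ are at most $C(1+|x|^2)$. The two estimates therefore give
$$\omega(x)\le\tfrac12M(c\lambda)+C\lambda(1+|x|^2)\qquad\text{for all }x.$$
After renaming $\lambda$, this reads $M(\lambda)\le\frac12M(\vartheta\lambda)+\lambda$ for a fixed $\vartheta\in(0,1]$. Iterating,
$$M(\lambda)\le2^{-n}M(\vartheta^n\lambda)+2\lambda.$$
By (8), the first term tends to zero. So $\omega(x)\le\lambda(2+|x|^2)$ for every $\lambda>0$, and $\omega=0$. ∎

### A.5 Proof of Theorem 4(a)

A sum of potentials of the factors is a potential of a product measure. After taking a product with a standard Gaussian, it suffices to treat $d=2$.

**Step 1: reduction to a map on matrices.** For a smooth $\rho=e^{-V}$ with $I\preceq D^2V\preceq\kappa I$, and for $A\succ0$, set
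$$\Psi(A)=D^2\mathfrak B\big(\rho,\mathcal N(0,A^{-1})\big)(0).$$

**Lemma 6.** *Let $\mathcal U$ be a compact convex set of positive definite matrices with $\Psi(\mathcal U)\subset\operatorname{int}\mathcal U$. If $\mathcal U$ is nonempty, then for all small $s$ the map $F_s$ has a fixed point with $D^2\phi(0)\in\mathcal U$.*

*Proof.* Use the set $\mathcal H$ of A.4 with $\Sigma=I$. Take $\Lambda$ so large that every matrix of $\mathcal U$ satisfies its Hessian bounds. The centered targets in (6) lie in a compact family that does not depend on $s$. By (R2), there is $C_2$, independent of $s$, such that $[D^2\tilde F_s(\phi)]_{C^{1/2}(\bar B_1)}\le C_2$ for all $\phi\in\mathcal H$. The set
$$\mathcal H_{\mathcal U}=\big\{\phi\in\mathcal H:\ [D^2\phi]_{C^{1/2}(\bar B_1)}\le C_2,\ D^2\phi(0)\in\mathcal U\big\}$$
is convex and compact, and it contains quadratics. By the Schauder–Tychonoff theorem, it suffices to show that $\tilde F_s$ preserves it for small $s$.

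Let $s\le1$, $\xi=\xi(\phi)$ and $W=(\phi_\xi)^s$. The measure $\mathfrak P_W$ has mean $\xi$ and bounded variance. Also $\int\nabla W\,d\mathfrak P_W=0$, and $\nabla W$ is uniformly Lipschitz. Hence $|\nabla W(\xi)|\le C$, which means $|\xi+\nabla\phi(s\xi)|\le Cs$. Monotonicity of $\nabla\phi$ gives $|\xi|\le|\nabla\phi(0)|+Cs\le C$.

Now let $s_n\to0$ and $\phi_n\in\mathcal H_{\mathcal U}$, with $D^2\phi_n(0)\to A\in\mathcal U$. Then
$$D^2W_n(\xi_n+y)=D^2\phi_n\big(s_n(\xi_n+y)\big)\to A$$
locally uniformly in $y$. So the centered targets converge to $\mathcal N(0,A^{-1})$. By (R2), $D^2\tilde F_{s_n}(\phi_n)(0)\to\Psi(A)\in\operatorname{int}\mathcal U$. Compactness of $\mathcal U$ gives the required invariance. ∎

It remains to construct $\rho$ with $N$ disjoint such sets.

**Step 2: the zero-temperature limit.** Fix $A_0=\operatorname{diag}(a_1,a_2)$ with $1<a_1^3<a_2^3<\kappa$, and put $V_0(x)=\frac12\langle A_0^3x,x\rangle$. Call $V$ *admissible* if $V-V_0\in C_c^\infty(\mathbb R^2\setminus\{0\})$ and $I\preceq D^2V\preceq\kappa I$.

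**Lemma 7.** *Let $V$ be admissible. As $\theta\to0$, $\mathfrak B(\mathfrak P_{V/\theta},\mathcal N(0,\theta A^{-1}))$ converges in $C^2_{\rm loc}$, locally uniformly in $A\succ0$. The limit $\phi_{V,A}$ is smooth, strongly convex, and solves*
$$\tfrac12\langle A\nabla\phi,\nabla\phi\rangle=V.\tag{9}$$
*The graph of its gradient is the stable manifold of the origin for*
$$\dot x=-Ap,\qquad\dot p=-\nabla V(x).\tag{10}$$
*The function $\phi_{V,A}$ depends smoothly on $A$ and on the parameters of a smooth family of admissible $V$.*

*Proof.* Let $\theta_n\to0$ and $A_n\to A$, and let $\phi_n$ be the corresponding Brenier potentials. By (R3), $cI\preceq D^2\phi_n\preceq CI$. The two normalizing constants are comparable, so (1) gives
$$\tfrac12\langle A_n\nabla\phi_n,\nabla\phi_n\rangle-V=O(\theta_n).$$
In particular $\nabla\phi_n(0)\to0$. A subsequence converges in $C^1_{\rm loc}$ to a strongly convex $C^{1,1}$ solution $\phi$ of (9), with $\min\phi=\phi(0)=0$.

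*Identification of the limit.* Trajectories of $\dot x=-A\nabla\phi(x)$ tend to $0$ exponentially, because $\phi$ decreases along them at rate $2V\ge c\phi$. By (9), $D^2\phi\,A\nabla\phi=\nabla V$ almost everywhere. Thus $(x,\nabla\phi(x))$ solves (10) for almost every initial point, and by continuity for every initial point.

Conversely, consider two solutions of (10) that have the same initial $x$ and tend to the origin. The derivative of $\langle x_1-x_2,p_1-p_2\rangle$ is at most $-c(|x_1-x_2|^2+|p_1-p_2|^2)$. This quantity vanishes at times $0$ and $\infty$, so the solutions coincide.

The graph of $\nabla\phi$ is therefore the whole stable manifold, and the limit is unique. The origin is hyperbolic, so the stable manifold is smooth and depends smoothly on parameters. Being a Lipschitz graph, it has no vertical tangent vector. Hence $\nabla\phi$ has the same smoothness.

*Convergence of Hessians.* Put $H=D^2\phi$ and fix $\lambda>0$. Maximize
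$$\log\frac{(\phi_n)_{ee}}{\phi_{ee}}-\lambda\phi_n$$
over $x$ and unit $e$. The maximum points stay bounded as $n\to\infty$, and at them $D^2\phi_n\,e=\tau_nHe$.

Let $L_n$ be the operator $L$ associated with $\phi_n$. Then $\theta_nL_n\phi_n\le\theta_nd$. Differentiating (9) twice gives, locally uniformly,
$$\theta_nL_n\log\phi_{ee}=-\frac{\langle A\nabla\phi,\nabla\phi_{ee}\rangle}{\phi_{ee}}+o(1)=\frac{\langle AHe,He\rangle-V_{ee}}{\phi_{ee}}+o(1).$$
At the maximum point, (7) therefore yields
$$\tau_n\langle AHe,He\rangle-\frac{V_{ee}}{\tau_n}\le\langle AHe,He\rangle-V_{ee}+o(1).$$
The left side increases in $\tau_n$ with slope bounded below, so $\limsup\tau_n\le1$. Letting $n\to\infty$ and then $\lambda\to0$ gives $D^2\phi_n\preceq(1+o(1))D^2\phi$ locally uniformly.

The same argument applies to $\phi_n^*$, with the functions $V$ and $\frac12\langle A\cdot,\cdot\rangle$ exchanged. Indeed, their limit solves $V(\nabla\phi^*)=\frac12\langle A\cdot,\cdot\rangle$, and $\langle x,\nabla V(x)\rangle\ge0$. This gives the reverse inequality. ∎

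**Step 3: moving a fixed point and its trajectory.** Fix $z=(1,1)$ and set $\Phi_V(A)=D^2\phi_{V,A}(z)$. Call a fixed point of $\Phi_V$ *stable* if the derivative there has operator norm less than $1$ for the Frobenius norm.

For $V_0$, the matrix $H=\Phi_{V_0}(A)$ solves $HAH=A_0^3$. So $A_0$ is a stable fixed point, with derivative
$$(\mathcal DB)_{ij}=-\frac{a_ia_j}{a_i^2+a_j^2}B_{ij}.$$
The associated trajectory from $z$ is $x_0(u)=\exp(-uA_0^2)z$. On the positive quadrant, the function
$$\eta(x)=a_1^{-2}\log x_1-a_2^{-2}\log x_2$$
is constant along the flow $\exp(-uA_0^2)$, and it vanishes along $x_0$. Define
$$\nu=\nabla\eta(z),\qquad B=(\mathrm{Id}-\mathcal D)^{-1}(\nu\nu^T),\qquad P=BA_0+A_0\,\mathcal DB,$$
$$J(u)=\int_0^u\sum_{i,j}\nu_iP_{ij}\exp\big((a_i^2-a_j^2)v\big)\,dv.$$
We have $P_{12}=B_{12}a_2^3/(a_1^2+a_2^2)\ne0$ and $a_1\ne a_2$. Hence $J$ is not identically zero.

Choose a smooth $\chi\ge0$, compactly supported in the positive quadrant, such that $\gamma:=\int_0^\infty\chi(x_0(u))\,du>0$ and such that $J(u)\ne0$ whenever $x_0(u)\in\operatorname{supp}\chi$. For small $\varepsilon$, the function
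$$V_\varepsilon=V_0+\tfrac\varepsilon2\chi\eta^2$$
is admissible. By (9), $f=\partial_\varepsilon\phi_{V_\varepsilon,A_0}|_{\varepsilon=0}$ solves $\langle A_0^2x,\nabla f\rangle=\frac12\chi\eta^2$ with $f(0)=0$. So on the positive quadrant
$$f(x)=\tfrac12\eta(x)^2\int_0^\infty\chi\big(\exp(-uA_0^2)x\big)\,du.$$
In particular $\nabla f=0$ along $x_0$, and $D^2f(z)=\gamma\nu\nu^T$. By the implicit function theorem, $\Phi_{V_\varepsilon}$ has a stable fixed point
$$A_\varepsilon=A_0+\varepsilon\gamma B+O(\varepsilon^2).$$

Let $x_\varepsilon$ be the trajectory from $z$ of the vector field
$$-A_\varepsilon\nabla\phi_{V_\varepsilon,A_\varepsilon}(x)=-A_0^2x-\varepsilon\gamma Px-\varepsilon A_0\nabla f(x)+O(\varepsilon^2).$$
Since $\langle\nabla\eta,A_0^2x\rangle=0$ and $\nabla f$ vanishes along $x_0$, on bounded time intervals we have
$$\eta(x_\varepsilon(u))=-\varepsilon\gamma J(u)+O(\varepsilon^2).$$
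The trajectories decay exponentially, uniformly in $\varepsilon$, so $x_\varepsilon\to x_0$ uniformly on $[0,\infty)$. By the choice of $\chi$, there are $0<c_3<C_3$ such that, for all small $\varepsilon>0$,
$$c_3\varepsilon\le|\eta(x_\varepsilon(u))|\le C_3\varepsilon\quad\text{whenever }x_\varepsilon(u)\in\operatorname{supp}\chi.\tag{11}$$

**Step 4: gluing.** Let $\zeta$ be smooth, equal to $1$ on $\{c_3/2\le|r|\le2C_3\}$ and supported in $\{c_3/4\le|r|\le4C_3\}$. Choose small $\varepsilon_1>\dots>\varepsilon_N>0$ such that the matrices $A_{\varepsilon_i}$ are distinct and the functions $\zeta(\cdot/\varepsilon_i)$ have disjoint supports. Put
$$V=V_0+\sum_{i=1}^N\frac{\varepsilon_i}2\,\zeta(\eta/\varepsilon_i)\,\chi\,\eta^2.$$
The $i$-th summand has Hessian $O(\varepsilon_i)$, and the summands have disjoint supports. So $V$ is admissible if $\varepsilon_1$ is small.

By (11), $V=V_{\varepsilon_i}$ on a neighborhood of the closure of the trajectory $x_{\varepsilon_i}$. For $(x,A)$ close to $(z,A_{\varepsilon_i})$, the stable trajectory of (10) for $V_{\varepsilon_i}$ stays in that neighborhood. It is then also the stable trajectory for $V$. By Lemma 7, $\Phi_V=\Phi_{V_{\varepsilon_i}}$ near $A_{\varepsilon_i}$.

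Thus $\Phi_V$ has $N$ stable fixed points. Around them we can choose disjoint closed balls $\mathcal U_i$ of positive definite matrices with $\Phi_V(\mathcal U_i)\subset\operatorname{int}\mathcal U_i$.

Finally, let $\rho$ be the law of $(X-z)/\sqrt\theta$, where $X\sim\mathfrak P_{V/\theta}$. The Hessian of $-\log\rho$ lies between $I$ and $\kappa I$, and for this $\rho$,
$$\Psi(A)=D^2\mathfrak B\big(\mathfrak P_{V/\theta},\mathcal N(0,\theta A^{-1})\big)(z).$$
By Lemma 7, we can fix $\theta$ so small that $\Psi(\mathcal U_i)\subset\operatorname{int}\mathcal U_i$ for every $i$. Lemma 6 gives $N$ distinct fixed points of $F_s$ for all small $s$. These correspond to $N$ potentials of $\rho_t$ for all large $t$. ∎

### A.6 Proof of Theorem 4(b)

Fix $t>0$. For $x\ge0$, put $h(x)=-\log\rho_t(\{|x'|\ge x\})$. The function $h$ is convex by log-concavity, $h(0)=0$, and $h(x)\sim\frac12e^{x/t}$ as $x\to\infty$. Choose $x_0\ge4$ so large that, for $x\ge x_0/2$,
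$$h(2x)\ge4h(x),\qquad h(x^2)\ge h(x)^3,\qquad h(x)\ge x^9.$$
For any $x_1\in[x_0^2,x_0^3]$, define
$$x_{n+2}=h(x_n)/x_{n+1}.$$
By induction, $x_n^2\le x_{n+1}\le h(x_n)^{1/3}$ for all $n$. Indeed, these inequalities give $x_{n+2}\ge x_{n+1}^2$ and $x_{n+2}^3\le h(x_n)^3\le h(x_{n+1})$.

Let $\mathcal S(x_1)$ be the set of even convex $w$ with $w(0)=0$ whose left and right derivatives satisfy
$$w'_-(x_n/2)\le3x_{n+1},\qquad w'_+(2x_n)\ge x_{n+1}/4\qquad(n\ge0).$$
It is convex and compact for locally uniform convergence. It is nonempty, as one sees by interpolating $w'(x_n)=x_{n+1}$.

**Invariance.** For $w\in\mathcal S(x_1)$ and $y>0$, put $h_w(y)=-\log\mathfrak P_w(\{|y'|\ge y\})$. Then
$$w(y)\le h_w(y)\le w(2y)+1.$$
The first inequality follows from $w(y+y')\ge w(y)+w(y')$ for $y,y'\ge0$. The second follows from $\int_0^ye^{-w}\le y$ and $\int_y^\infty e^{-w}\ge ye^{-w(2y)}$. Therefore
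$$h_w(3x_{n+1})\ge\tfrac14x_{n+1}x_{n+2}=\tfrac14h(x_n)\ge h(x_n/2),$$
$$h_w(x_{n+1}/4)\le\tfrac32x_{n+1}x_{n+2}+1\le4h(x_n)\le h(2x_n).$$
The function $G_{\rho_t}(w)$ is even, and its derivative on $[0,\infty)$ is $h_w^{-1}\circ h$. The last two inequalities thus say that $G_{\rho_t}(w)\in\mathcal S(x_1)$. By (R2) and the Schauder–Tychonoff theorem, $\mathcal S(x_1)$ contains a potential of $\rho_t$.

**Disjointness.** Let $\tilde x_1>x_1$ be two choices, with sequences $(\tilde x_n)$ and $(x_n)$. Put $\ell_n=(-1)^{n+1}\log(\tilde x_n/x_n)$, so that $\ell_0=0$ and $\ell_1>0$. Since $h(x)/x$ is non-decreasing, induction gives $\ell_{n+2}\ge\ell_n+\ell_{n+1}\ge0$. Hence $\ell_n\to\infty$.

For large even $n$, we thus have $\tilde x_n<x_n/4$ and $\tilde x_{n+1}>12x_{n+1}$. A function in both $\mathcal S(x_1)$ and $\mathcal S(\tilde x_1)$ would satisfy
$$\tilde x_{n+1}/4\le w'_+(2\tilde x_n)\le w'_-(x_n/2)\le3x_{n+1},$$
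which is impossible. The sets $\mathcal S(x_1)$, for $x_1\in[x_0^2,x_0^3]$, are therefore pairwise disjoint, and each contains a potential. ∎
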